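# Backtrack-Free Search after Path-Consistency beyond Majority-Closed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-consistency (PC) decides many constraint languages that are not majority-closed, but it does not make their networks globally consistent. Kong, Li and Sioutis asked whether solutions can nevertheless be extracted without backtracking. This paper shows that they can, for every finite-domain binary language that PC decides. Each domain has a nonempty set of *safe* values, which depends only on that domain and the language, and every strongly path-consistent network is globally consistent on its safe values. Along a fixed ordering, arc-consistency and directional PC suffice for backtrack-free search. For a core language given with its weak near-unanimity polymorphisms, the safe values are computable in polynomial time.

The underlying extension theorem applies to every finite-domain language with an idempotent weak near-unanimity polymorphism. If every value of a network over such a language occurs in a solution, one pass over the constraints yields a polynomial-size structure that supports backtrack-free search. Moreover, a core with a transitive automorphism group has a 3-edge polymorphism if it has a weak near-unanimity polymorphism, and is majority-closed if it has bounded width.

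## 1 Introduction

A constraint network consists of variables, their domains, and constraints on the combinations of values they may take. It is usually solved by enforcing some local consistency and then assigning the variables one at a time. The best outcome is that the second phase never meets a dead end. Since the work of Freuder [12], a basic aim has been to identify the problems for which a given local consistency makes search *backtrack-free*.

For path-consistency (PC), two classical results leave a wide gap. PC *decides* a binary language exactly when the language has bounded width, that is, when it cannot simulate linear equations [2]. Strong PC always gives *global consistency* exactly when the language is closed under a majority operation [15]. Kong, Li and Sioutis [16] showed that in the majority case a single pass of a variant of the directional PC algorithm of Dechter and Pearl [11] is enough. They left open whether backtrack-free search is possible after PC for all the languages that PC decides.

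By [15], such a search cannot accept every locally consistent value. The question becomes trivial, on the other hand, if values may be selected by solving the network again. We therefore ask for a rule that looks only at the domain of the current variable. We obtain three results, all for finite domains.

1. Such a rule exists exactly for the languages of bounded width (Theorems 3 and 4). It needs only arc-consistency and directional PC, along any ordering. For a core given with its polymorphisms, it is computable in polynomial time.
2. Suppose a language has an idempotent weak near-unanimity polymorphism, as every core does unless it is NP-complete. Then the safe tuples of a subdirect relation are controlled by its binary projections and forks (Corollary 1). Given the polymorphism, a network in which every value occurs in a solution can be compiled for backtrack-free search in one pass (Theorem 5).
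3. For cores with a transitive automorphism group, bounded width implies a majority polymorphism, and a weak near-unanimity polymorphism implies a 3-edge polymorphism (Theorem 6).

The closest earlier work is Brady's theory of *stable subalgebras* [6, §3.15], which builds on Zhuk's strong subalgebras [20]. Stable subalgebras satisfy a Helly axiom. For a fixed bounded width language, the existence of some rule as in the first result follows quickly from that axiom, although we have not seen this consequence stated. We know of no polynomial-time method for computing stable subalgebras. We use more permissive subalgebras that are easy to find. They do not satisfy the Helly axiom, and the main work is to show that their safe *elements* still have a Helly property, in a form that survives the presence of linear equations. Bulatov's quasi-2-decomposability theorem [7] is related, but it recovers a tuple from its binary projections only up to connected components. The techniques borrowed from [1, 6, 7, 8, 20] are identified where they are used.

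Section 2 fixes notation, and Section 3 gives the propagation algorithm. Section 4 studies relations with full binary projections. Section 5 defines and computes safe values, and Section 6 proves the Helly property and backtrack-freeness. Section 7 treats languages that can count, Section 8 treats symmetric languages, and Section 9 concludes.

## 2 Preliminaries

Throughout, $D$ is a finite set of size $d$. For $W\subseteq A\times B$, the *row* of $a$ is $W(a)=\{b\mid (a,b)\in W\}$, and $W(X)=\bigcup_{a\in X}W(a)$. Projections are written $\pi_i$, $\pi_{ij}$, and so on. A relation in $A_1\times\dots\times A_n$ is *subdirect* if it projects onto every $A_i$, and *full* if it is the whole product.

**Definition 1.** A *binary constraint network* (BCN) has variables $v_1,\dots,v_n$, domains $D_i\subseteq D$, and constraints $R_{ij}=R_{ji}^{-1}\subseteq D_i\times D_j$ on some pairs of variables, which are called *adjacent*. A *language* $\Gamma$ is a finite set of relations on $D$. It is *binary* if all arities are at most two. A BCN is *over* $\Gamma$ if it arises from a conjunction of constraints from $\Gamma$ by merging those on the same variables.

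**Definition 2.** A BCN is *arc-consistent* (AC) if its domains are nonempty and its constraints are subdirect. It is *directionally path-consistent* (DPC) along $v_1,\dots,v_n$ if, whenever $i<j<k$ and $v_k$ is adjacent to both $v_i$ and $v_j$, these two are adjacent and $R_{ij}\subseteq R_{ik}\circ R_{kj}$. It is *strongly PC* if all pairs are adjacent, it is AC, and it is DPC along every ordering.

Given nonempty sets $S_i\subseteq D_i$, a BCN is *backtrack-free on* $(S_i)$ if, for each $k$, every partial solution in $S_1\times\dots\times S_{k-1}$ extends to one in $S_1\times\dots\times S_k$. It is *globally consistent on* $(S_i)$ if this holds along every ordering.

A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves its relations. A language is a *core* if its unary polymorphisms are bijections. Every language retracts onto a core with the same satisfiable instances. A language has *bounded width* if some fixed level of local consistency decides its instances.

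**Definition 3.** A *WNU algebra* is a finite set with finitely many (and at least one) idempotent operations $w$ of arity at least three, such that
$$w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y)=x\cdot y$$
for one binary operation $\cdot$ common to all of them. Such a $w$ is a *weak near-unanimity* (WNU) operation. The algebra is a *3-4 algebra* if it has operations $w_3$ and $w_4$ of arities three and four.

Our proofs import only the following known result.

**Theorem 1.** *Let $\Gamma$ be a language.*

1. [2, 17]; see [3, §3]. *$\Gamma$ has bounded width iff its core has polymorphisms forming a 3-4 algebra. For binary $\Gamma$, this holds iff strong PC decides the BCNs over $\Gamma$.*
2. [9, 18] *If the core of $\Gamma$ has no idempotent WNU polymorphism, then its constraint satisfaction problem is NP-complete.*

**Example 1.** Let $D=\{0,1\}^3$, $D_1=D_2=D_3=\{000,111\}$ and $D_4=D\setminus\{111\}$. For $i\le3$, require $v_i$ and $v_4$ to agree in bit $i$, and let the other constraints be full. This network is closed under coordinatewise minimum and is strongly PC. The partial solution $v_1=v_2=v_3=111$ is a dead end.

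Fix a WNU algebra on $D$. A BCN is *over* this algebra if its domains and constraints are closed under the operations. From now on, *algebra* means a homomorphic image of a subalgebra of a finite power of $D$. Every identity of $D$ holds in all these algebras.

Subalgebras are nonempty. We write $B\le A$ for a subalgebra, $\le_{sd}$ for a subdirect one, and $\langle X\rangle$ for the subalgebra generated by $X$. A *simple* algebra has at least two elements and no nontrivial congruence. By idempotence, nonempty rows and nonempty fibres of homomorphisms are subalgebras, and $\langle\prod X_i\rangle=\prod\langle X_i\rangle$.

## 3 The Propagation Algorithm

Algorithm 1 combines directional PC with arc-consistency in both directions. It does not use the operations of the algebra.

**Algorithm 1.** Input: a BCN and an ordering $v_1,\dots,v_n$.

1. For $k=n,\dots,1$, add a full constraint between any two nonadjacent earlier neighbours of $v_k$.
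2. Apply the following rules until neither changes anything.
   - If $a\in D_i$ and $R_{ij}(a)=\varnothing$ for some neighbour $v_j$, delete $a$ and all pairs that assign it to $v_i$.
   - If $v_k$ is a later common neighbour of $v_i,v_j$, delete from $R_{ij}$ all pairs outside $R_{ik}\circ R_{kj}$.
3. Return "Inconsistent" if a domain is empty. Otherwise return the network.

**Proposition 1.** *Algorithm 1 preserves all solutions. A returned network is AC and DPC, and is closed under every operation that preserves the input domains and constraints. Suppose Step 1 leaves $e$ edges and at most $w^*$ earlier neighbours per variable. Then the propagation takes $O(w^*ed^3)$ time.*

*Proof.* The rules are sound and monotone, so their fixed point does not depend on the order of deletions. It can be reached by intersections, compositions and projections, which preserve closure. For the time bound, keep support counters as in [19]. There are at most $w^*e$ triangles with $d^3$ value triples each. Each triple is counted once and withdrawn at most once. The counters for AC cost $O(ed^2)$. ∎

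This is also the worst-case cost of a single directional pass when relations are composed in cubic time.

## 4 Relations with Full Binary Projections

This section shows that, in the absence of binary absorption, a ternary relation with full binary projections is either full or contains a functional dependency.

**Definition 4.** [1] A subalgebra $B\le A$ is *$k$-absorbing* if some $k$-ary term takes a value in $B$ whenever at most one of its arguments lies outside $B$. The algebra $A$ is *$k$-free* if it has no proper $k$-absorbing subalgebra.

A 2-absorbing subalgebra is 3-absorbing. Absorption passes to images and preimages under surjective homomorphisms. If $B$ absorbs $A$ and meets $C\le A$, then $B\cap C$ absorbs $C$. Quotients of $k$-free algebras are therefore $k$-free. So are products: an absorbing subalgebra of $A\times A'$ has an absorbing projection to $A$ and absorbing rows.

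We use the following test three times. Let $W\le A\times B$, and suppose that $Z=\{a\mid W(a)=B\}$ is nonempty. List $Z\times A\times B$ as $(\alpha_j,\beta_j,\gamma_j)$ for $1\le j\le l$, and put
$$N=\langle(\alpha,\beta),(\beta,\alpha)\rangle\le A^{2l},\qquad W^\sharp=\{y\in B^{2l}\mid \exists u\in N\ \forall j\ (u_j,y_j)\in W\}.$$

**Lemma 1.** *If $W^\sharp=B^{2l}$, then $Z$ is 2-absorbing in $A$.*

*Proof.* The set $Z=\bigcap_b W^{-1}(b)$ is a subalgebra. The tuple $(\gamma,\gamma)$ has a witness $(t(\alpha,\beta),t(\beta,\alpha))$ for some term $t$. Thus $t(z,a)$ and $t(a,z)$ have full rows for all $z\in Z$ and $a\in A$. ∎

The next proof adapts Zhuk's doubling argument [20].

**Lemma 2.** *Let $Q_1,Q_2,Q_3$ be 2-free and $z_i\in Q_i$. If $T\le Q_1\times Q_2\times Q_3$ contains every triple $x$ with $x_i=z_i$ for some $i$, then $T$ is full.*

*Proof.* Pulling each coordinate back to $Q=Q_1\times Q_2\times Q_3$, we may assume that all $Q_i=Q$ and all $z_i=z$. Call $k$ *bad* if some power of $Q$ has a proper subalgebra $T$ and a partition of its coordinates into $k$ blocks such that $T$ contains every tuple that is constantly $z$ on some block. We must show that 3 is not bad.

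Suppose $k\ge3$ is bad. View $T$ as a subalgebra of $A\times B$, where $A$ is the power on the last block. The set $Z$ of elements with full rows is nonempty and proper, and $A$ is 2-free. By Lemma 1, $T^\sharp$ is proper. If $y_1,\dots,y_l$ are all constantly $z$ on block $i<k$, then $(\beta,\alpha)$ witnesses $y\in T^\sharp$. The same holds for $y_{l+1},\dots,y_{2l}$, with witness $(\alpha,\beta)$. Hence $2k-2>k$ is bad.

It remains to bound the bad numbers. Let $w$ be a basic operation, of arity $r$. For a proper subalgebra $Y$ of $Q$ placed in any position, $w(Q,\dots,Y,\dots,Q)$ properly contains $Y$. Otherwise $x\cdot y$ and $y\cdot x$ would lie in $Y$ for all $x\in Q$ and $y\in Y$.

We claim that, for any $r^j$ blocks, $T$ contains a product $\prod_c Y_c$ of subalgebras with $|Y_c|\ge\min(j+1,|Q|)$ everywhere and $Y_c=Q$ outside those blocks. For $j=0$ this is the hypothesis. For the induction step, split the blocks into $r$ equal groups, apply $w$ to the $r$ corresponding products, and take the generated subalgebra. Every proper factor grows. So $k\ge r^{|Q|}$ forces $T$ to be full. ∎

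**Definition 5.** [20] A nonempty set $C\subseteq A$ is a *centre* if $C=\{a\mid W(a)=Q\}$ for some 2-free $Q$ and some $W\le_{sd}A\times Q$.

Nonempty preimages of centres under homomorphisms are centres. So are nonempty finite intersections, by taking the product of the witnesses. Replacing $Q$ by $Q^{|Q|}$ and each row by its $|Q|$-th power, we may assume in addition that $C=W^{-1}(q)$ for a single $q$. We then call $(W,Q,q)$ a *pointed witness*.

The next two lemmas are versions of results of Zhuk [20] and of the Absorption Theorem of Barto and Kozik [1]. We include their short proofs.

**Lemma 3.** *Every centre is 3-absorbing.*

*Proof.* Let $B_1,B_2,B_3$ be pairwise intersecting centres of an algebra $R$, with pointed witnesses $(W_i,Q_i,q_i)$. The relation $\bigcup_{r\in R}W_1(r)\times W_2(r)\times W_3(r)$ satisfies the hypothesis of Lemma 2. It therefore contains $(q_1,q_2,q_3)$, and so $B_1\cap B_2\cap B_3\ne\varnothing$.

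Now let $C$ be a centre of $A$, and let $R\le A^{A^3}$ be the algebra of ternary term operations. Let $B_i$ consist of the $t$ such that $t(a_1,a_2,a_3)\in C$ whenever $a_j\in C$ for both $j\ne i$. Any two of the $B_i$ share a projection. Each is an intersection of preimages of $C$, hence a centre. A common element witnesses 3-absorption. ∎

**Lemma 4.** *Let $M$ be simple and 3-free, and let $W\le_{sd}A\times M$. Then $W$ is the graph of a homomorphism $A\to M$, or $Z=\{a\mid W(a)=M\}$ is nonempty and 2-absorbing in $A$.*

*Proof.* Lemma 3 gives the following fact.

(∗) A subdirect subalgebra of a product of two 3-free algebras is full if it has a full row.

We also need:

(∗∗) If $U\le A'\times M$ and any two elements of $M$ lie in a common row, then some row of $U$ is full.

To prove (∗∗), suppose that any $k\ge2$ elements lie in a common row, and fix $m_1,\dots,m_{k-1}$. The pairs $(x,y)$ for which $x,y,m_1,\dots,m_{k-1}$ lie in a common row form a subalgebra of $M^2$. It contains $\{m_1\}\times M$ and $M\times\{m_1\}$, so it is full by (∗). Induction on $k$ gives (∗∗).

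Let $\rho=W^{-1}\circ W$. If $\rho$ is equality, then $W$ is the graph of a homomorphism. Otherwise the transitive closure of $\rho$ is $M^2$, by simplicity. By (∗∗) and (∗), a reflexive symmetric subalgebra $\sigma$ with $\sigma\circ\sigma=M^2$ is full. Applying this to $\rho^{2^j}$ for decreasing $j$ gives $\rho=M^2$, and (∗∗) gives $Z\ne\varnothing$.

For $q\in\prod_jW(\beta_j)$, the relation $W^\sharp$ contains $M^l\times\{q\}$ and $\{q\}\times M^l$. It is full by (∗), and Lemma 1 applies. ∎

**Lemma 5.** *Let $Q,Q'$ be 2-free. If $P\le_{sd}Q\times Q'$ is 3-absorbing in $Q\times Q'$, then $P$ is full.*

*Proof.* Let $g$ witness the absorption. Consider any $N\le Q^m$ with $P(\pi_jN)=Q'$ for all $j$, and put
$$Y_k=\{y\in (Q')^m\mid \exists u\in N\ \forall j\le k\ (u_j,y_j)\in P\}.$$
These sets are subalgebras. We show by induction that they are full, which is clear for $Y_0$.

Take $y\in Y_k$ with witness $u$, and any $y'\in(Q')^m$. Choose $u'\in N$ witnessing $y'\in Y_{k-1}$, and $u''\in N$ with $(u''_k,y'_k)\in P$. Then $g(u,u',u'')$ witnesses $g(y,y',y')\in Y_k$, and $g(u,u,u)$ witnesses $g(y',y,y)\in Y_k$. So $Y_k$ is 2-absorbing, hence full.

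Taking for $N$ the diagonal of $Q^{|Q'|}$ shows that $P$ has a full row. Taking the $N$ of Lemma 1 then shows that the elements with full rows form a 2-absorbing subalgebra, which must be $Q$. ∎

The following proposition allows the factors to have proper centres, which is essential below.

**Proposition 2.** *Let $Q_1,Q_2,Q_3$ be 2-free, and let $T\le Q_1\times Q_2\times Q_3$ have full binary projections. If $T$ is not full, then each $Q_i$ has a homomorphism $h_i$ onto a simple 3-free algebra such that, on $T$, the value $h_i(x_i)$ is a function of the other two coordinates. If $D$ is a 3-4 algebra, then $T$ is full.*

*Proof.* Call coordinate $i$ *functional* if such an $h_i$ exists. Call it *loose* if, for some $z$, the relation $T$ contains all triples with $x_i=z$. We first show that each coordinate, say the first, is loose or functional.

Put $Q=Q_2\times Q_3$, and choose a minimal $A\le Q_1$ with $T(A)=Q$. If $|A|=1$, the coordinate is loose, so assume $|A|>1$. If $C$ is 3-absorbing in $A$, then $T(C)$ is 3-absorbing and subdirect in $Q_2\times Q_3$. Lemma 5 and minimality give $C=A$. Thus $A$ is 3-free, and has a homomorphism $g$ onto a simple 3-free algebra $M$.

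The relation $\{(q,g(a))\mid a\in A,\ (a,q)\in T\}$ is not full, since otherwise a fibre of $g$ could replace $A$. By Lemma 4 it is the graph of some $\varphi:Q\to M$. The relation $\{(x,\varphi(q))\mid (x,q)\in T\}\le_{sd}Q_1\times M$ is not full either, since its rows at $A$ are singletons. By Lemma 4 it is the graph of the required $h_1$.

If one coordinate is functional, then neither of the others is loose, so all three are functional. Otherwise all three are loose, and $T$ is full by Lemma 2.

Now let $D$ be a 3-4 algebra, and take a non-full $T$ with $\sum|Q_i|$ least. Applying $h_i$ to coordinate $i$ gives another such relation, so every $h_i$ is injective. Hence $|Q_1|\ge2$, and $T$ is the graph of a homomorphism $h:Q_2\times Q_3\to Q_1$ that is bijective in each argument.

Given $a,b\in Q_1$, choose $y,y',z,z'$ with $h(y,z)=a$ and $h(y',z)=h(y,z')=b$. Apply $w_3$ to these three pairs, and apply $w_4$ to them with $(y,z)$ repeated. This gives
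$$h(y\cdot y',z\cdot z')=b\cdot a=w_4(b,b,a,a)=w_4(a,a,b,b).$$
By symmetry, $a\cdot b=b\cdot a$. Since also $h(y\cdot y',z)=a\cdot b$, cancellation gives $z\cdot z'=z$. Therefore $a\cdot b=h(y,z\cdot z')=a$. Likewise $b\cdot a=b$, so $a=b$, a contradiction. ∎

## 5 Safe Values

### 5.1 Prepared Algebras

The constructions in this subsection are due to Bulatov and Brady (see [7] and [6, §3.2]). We check that they are efficient.

**Definition 6.** Write $a\to b$ if every basic operation maps every tuple over $\{a,b\}$ that contains $b$ to $b$. An *ideal* is a subalgebra closed under $\to$. An algebra is *ideal-free* if it has no proper ideal. The algebra $D$ is *prepared* if $t(a,b)=t(b,a)=b$ implies $a\to b$, for all $a,b\in D$ and all binary terms $t$.

If $a\to b$, then a term evaluated on $\{a,b\}$ returns $b$ as soon as a variable occurring in it has value $b$.

For a binary term $t$, let $t_1(x,y)$ be the $d!$-fold iterate of $y\mapsto t(x,y)$. Put $u(x,y)=t_1(x,t_1(y,x))$, and let $t^*(x,y)$ be the $d!$-fold iterate of $y\mapsto u(x,y)$. From $t_1(x,t_1(x,y))=t_1(x,y)$ we get $t_1(x,u(x,y))=u(x,y)$, and hence $u(u(x,y),x)=u(x,y)$. Since $t^*(x,y)$ has the form $u(x,y')$, it follows that
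$$t^*(x,t^*(x,y))=t^*(t^*(x,y),x)=t^*(x,y).\tag{1}$$
Moreover, in any algebra, $t(a,b)=t(b,a)=b$ implies the same equalities for $t^*$.

**Proposition 3.** *From a WNU algebra one can compute, in time polynomial in the size of its tables, a prepared WNU algebra with the same arities whose operations are terms of the original algebra.*

*Proof.* Generate $\langle(a,b),(b,a)\rangle$ for every pair. Suppose it contains $(b,b)$ although $a\not\to b$. The derivation has at most $d^2$ steps, and yields the table of a term $t$ with $t(a,b)=t(b,a)=b$. Compute $s=t^*$ by repeated squaring. Define
$$s_1(x_1)=x_1,\qquad s_k(x_1,\dots,x_k)=s\big(s_{k-1}(x_1,\dots,x_{k-1}),s(x_1,x_k)\big).$$
By (1), $s_k$ returns $s(x,y)$ on any tuple over $\{x,y\}$ that starts with $x$ and contains $y$.

Replace each basic operation $w$, of arity $k$, by $w(y_1,\dots,y_k)$, where $y_i=s_k(x_i,\dots,x_k,x_1,\dots,x_{i-1})$. The result is a WNU algebra, with binary operation $s(x,y)\cdot s(y,x)$. It has $c\to c'$ whenever $s(c,c')=s(c',c)=c'$. This includes the pair $(a,b)$. It also includes all old arrows, because both variables occur in $s$. So at most $d^2$ rounds are needed. ∎

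A network over the original algebra is also over the prepared one. *From now on, $D$ is prepared.*

**Lemma 6.**

1. *Images and preimages of ideals under surjective homomorphisms are ideals.*
2. *Every 3-absorbing subalgebra is an ideal. In particular, ideal-free algebras are 3-free.*
3. *Every 2-absorbing subalgebra meets every ideal.*

*Proof.* By (1) and preparedness, $x\to t^*(x,y)$ holds in $D$ for every binary term $t$. This is a set of identities, so it holds in every algebra.

(1) Homomorphisms preserve arrows, which settles preimages. For images, suppose $f(a)\to f(c)$, and take $t(x,y)=x\cdot y$. Then $a\to t^*(a,c)$ and $f(t^*(a,c))=f(c)$.

(2) If $a\in B$ and $a\to b$, give one variable occurring in the absorbing term the value $b$, and the others the value $a$. The result is $b$, so $b\in B$.

(3) Let $t$ witness that $Z$ is 2-absorbing, and take $z\in Z$ and $a$ in the ideal. Then $t^*(a,z)$ lies in both. ∎

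### 5.2 Safe Subalgebras

**Definition 7.** A subalgebra $B\le A$ is a *step* in $A$ if

- (I) $B$ is an ideal, or
- (II) $B$ contains a 2-absorbing subalgebra of $A$, or
- (III) $B$ is a fibre of a homomorphism from $A$ onto a simple ideal-free algebra.

Write $B\sqsubseteq A$ if a finite chain of steps leads from $A$ to $B$. An element $a$ is *safe* in $A$ if $\{a\}\sqsubseteq A$. The set of safe elements is $S(A)$.

The next proposition follows the pattern of Brady's stability axioms, with the Helly axiom omitted.

**Proposition 4.**

1. *Images and preimages under surjective homomorphisms preserve $\sqsubseteq$.*
2. *A 2-absorbing subalgebra of $A$ meets every $C\sqsubseteq A$, and hence contains $S(A)$.*
3. *If $B,C\sqsubseteq A$ and $B\cap C\neq\varnothing$, then $B\cap C\sqsubseteq C$.*
4. *$S(A)\ne\varnothing$. If $B\sqsubseteq A$, then $S(B)=B\cap S(A)$. If $f$ is a homomorphism on $A$, then $f(S(A))=S(f(A))$.*

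*Proof.* (1) We show that steps go to steps. By Lemma 6, only the image under $f$ of a type III step $h^{-1}(m)$ needs an argument. Apply Lemma 4 to $\{(f(x),h(x))\mid x\in A\}$. Its two alternatives give a step of type III and a step of type II.

(2) Let $Z$ be 2-absorbing and $C$ a step. In types I and II, $C$ contains an ideal and so meets $Z$. In type III, $h(Z)$ is an ideal of an ideal-free algebra, so $Z$ meets every fibre. Now $Z\cap C$ is 2-absorbing in $C$, and we continue along the chain.

(3) First let $B$ and $C$ be steps. We show that $B\cap C$ is a step in $C$. This is clear if $B$ has type I, and follows from (2) if it has type II. Let $B$ be a fibre of $h:A\to M$ as in type III. Then $h(C)$ is a step in $M$, so it is $M$ or a singleton. In the first case $B\cap C$ has type III in $C$, and in the second $B\cap C=C$.

For chains $(B_i)$ and $(C_j)$ starting at $A$, induction on $i+j$ now shows that $B_{i+1}\cap C_j$ and $B_i\cap C_{j+1}$ are both steps in $B_i\cap C_j$.

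(4) An algebra with at least two elements has a proper ideal or a simple ideal-free quotient. So it has a proper step, and $S(A)\neq\varnothing$ by induction. The second claim follows from (3). For the third, (1) shows that safe elements have safe images. Conversely, the fibre over a safe element is $\sqsubseteq A$, and so contains a safe element. ∎

**Proposition 5.** *For $A\le D$, the set $S(A)$ is computable in time polynomial in the size of the operation tables.*

*Proof.* We test $a\in S(A)$ recursively. If $|A|=1$, accept.

If $A$ has a nontrivial congruence $\theta$, accept iff the class $[a]$ is safe in $A/\theta$ and $a$ is safe in $[a]$. This is correct by Proposition 4.

If $A$ is simple, let $I$ be the ideal generated by $a$. If $I\ne A$, test $a\in S(I)$. If $I=A$, accept iff $A$ is ideal-free. To justify this last case, note that if $A$ is ideal-free then $\{a\}$ is a step. Conversely, let $a$ be safe. Every 2-absorbing subalgebra is an ideal containing $a$, so it equals $A$. The first proper step towards $\{a\}$ therefore has type III, and simplicity makes $A$ ideal-free.

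Since $|A/\theta|+|[a]|\le|A|+1$, there are $O(d)$ calls. Each call generates the congruences of all pairs and the ideals of all elements, which takes polynomial time. ∎

**Example 2.** A majority operation $m$ gives a prepared 3-4 algebra, with $w_3=m$ and $w_4(x,y,z,u)=m(x,y,z)$. Every subalgebra is an ideal, so every value is safe. The three 2-element subsets of a 3-element domain show that $\sqsubseteq$ does not satisfy the Helly axiom.

For a semilattice, only the meet of the whole domain is safe, which avoids the dead end of Example 1. For the rock-paper-scissors operation, all three values are safe in the full domain, but only the winner is safe in a 2-element domain.

## 6 The Helly Property and Backtrack-Free Search

Call $B\subseteq R$ *good* if it is a centre of $R$, or the fibre over a safe element of a surjective homomorphism. Good sets satisfy $B\sqsubseteq R$, by Lemmas 3 and 6 and Proposition 4. If $E\sqsubseteq R$ meets a good set $B$, then $B\cap E$ is good in $E$. For fibres this follows from Proposition 4(1) and (4).

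**Lemma 7.** *Let $Q$ be 2-free and $f:R\to Q$ a homomorphism. Let $B_1,B_2$ be intersecting good sets with $f(B_1)=f(B_2)=Q$, and put $Y=f(B_1\cap B_2)$. Then $Y=Q$, or some homomorphism from $Q$ onto a simple 3-free algebra is constant on $Y\cap S(Q)$. If $D$ is a 3-4 algebra, then $Y=Q$.*

*Proof.* The same argument proves both assertions. Fix $Q$, and choose a counterexample with $|R|$ least and, subject to this, with $|B_1|+|B_2|$ greatest. Note that $Y\sqsubseteq Q$.

*(a) $R$ is 2-free.* Suppose $Z$ is a proper 2-absorbing subalgebra. It meets $B_1\cap B_2$. Each $f(B_i\cap Z)$ is 2-absorbing in $Q$, so it equals $Q$. Also $f(B_1\cap B_2\cap Z)$ is 2-absorbing in $Y$, so it contains $Y\cap S(Q)$. Restriction to $Z$ thus gives a smaller counterexample.

*(b) No good set lies strictly between $B_i$ and $R$.* Suppose that $B'$ does, say for $i=1$. The conclusion holds for $B',B_2$. Its second alternative would pass to $Y$, so $f(B'\cap B_2)=Q$. Then $B_1$ and $B'\cap B_2$ form a smaller counterexample inside $B'$.

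If $B_i$ is a centre, take a pointed witness $(W_i,Q_i,q_i)$. Otherwise write $B_i=f_i^{-1}(q_i)$ for a surjection $f_i:R\to Q_i$, and let $W_i$ be the graph of $f_i$. In both cases $Q_i$ is 2-free, using (a), and $B_i=W_i^{-1}(q_i)$.

*(c) If $Q'$ is 2-free, $W\le_{sd}R\times Q'$ and $W(B_i)=Q'$, then $U=W_i^{-1}\circ W$ is full.* This is clear if $B_i$ is a centre. Otherwise $\{r\mid U(f_i(r))=Q'\}$ is a centre that contains $B_i$ and differs from it. By (b) it is $R$.

*(d) $W_2(B_1)=Q_2$.* If $B_2$ is a centre, this holds because $B_1$ meets $B_2$. Otherwise $E=f_2^{-1}(f_2(B_1))\sqsubseteq R$ contains both $B_1$ and $B_2$, so $E=R$ by minimality.

By (c) and (d), the relation
$$T=\bigcup_{r\in R}W_1(r)\times W_2(r)\times\{f(r)\}\ \le\ Q_1\times Q_2\times Q$$
has full binary projections. Moreover $Y=\{y\mid(q_1,q_2,y)\in T\}$. Proposition 2 now gives the conclusion, a contradiction. ∎

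**Theorem 2.** *Let $R\le_{sd}A_1\times A_2\times A_3$. Let $x_1,x_2,b$ be safe in $A_1,A_2,A_3$ respectively, with*
$$(x_1,x_2)\in\pi_{12}R,\qquad (x_1,b)\in\pi_{13}R,\qquad (x_2,b)\in\pi_{23}R.$$
*Then $(x_1,x_2,b)\in R$ under either of the following assumptions.*

1. *$D$ is a 3-4 algebra.*
2. *$R$ contains $(x_1,x_2,a)$, $(y_1,y_2,a)$ and $(y_1,y_2,b)$ for some $a\in S(A_3)$ and some $y_1,y_2$.*

*Proof.* We use induction on $|A_3|$. Put $B_i=\{r\in R\mid r_i=x_i\}$ for $i=1,2$, and $Y=\pi_3(B_1\cap B_2)\sqsubseteq A_3$. We need $b\in Y$. In case 1, let $a$ be any element of $S(Y)$.

Suppose that a proper $A'\sqsubseteq A_3$ contains $a$ and $b$. Restrict the third coordinate to $A'$. The resulting $R'\sqsubseteq R$ retains witnesses for all the hypotheses. By Proposition 4, the elements $x_1,x_2,a,b$ are safe in its projections, so induction applies.

Assume there is no such $A'$. Then $\pi_3B_1=\pi_3B_2=A_3$, and $A_3$ is 2-free by Proposition 4(2). By Lemma 7 we are done, unless we are in case 2 and some homomorphism $h$ from $A_3$ onto a simple 3-free $M$ is constant on $S(Y)$.

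The fibre $h^{-1}(h(a))\sqsubseteq A_3$ is proper, so $h(a)\ne h(b)$. Hence
$$W=\{((r_1,r_2),h(r_3))\mid r\in R\}\le_{sd}\pi_{12}R\times M$$
has two elements in the row of $(y_1,y_2)$. By Lemma 4, the pairs with full rows form a 2-absorbing subalgebra of $\pi_{12}R$. This subalgebra contains $(x_1,x_2)$, because $\{(x_1,x_2)\}=\pi_{12}(B_1\cap B_2)\sqsubseteq\pi_{12}R$. Thus $h(Y)=M$, and $h(S(Y))=S(M)$ contains both $h(a)$ and $h(b)$. This is a contradiction. ∎

A tuple in $\prod A_i$ is *safe* if all its entries are safe. A pair $(a,b)$ is a *fork* of $R$ at $k$ if two tuples of $R$ agree before coordinate $k$ and have entries $a$ and $b$ there. Forks are the data used by Bulatov and Dalmau for Mal'tsev constraints [8].

**Corollary 1.** *Let $R\le_{sd}A_1\times\dots\times A_n$.*

1. *$S(R)$ is the set of safe tuples of $R$. Every safe tuple of a projection of $R$ extends to a safe tuple of $R$.*
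2. *If $D$ is a 3-4 algebra, a safe tuple $x$ belongs to $R$ iff $(x_i,x_j)\in\pi_{ij}R$ for all $i<j$.*
3. *Let $P\le R$ also be subdirect. Suppose that each $\pi_{ij}P$ contains the safe pairs of $\pi_{ij}R$, and that each safe fork of $R$ is a fork of $P$ at the same coordinate. Then $P$ contains every safe tuple of $R$.*

*Proof.* A safe tuple of $R$ is the only element in an intersection of fibres over safe elements. So (1) follows from Proposition 4.

For (2), put $P=R$ and let $x$ satisfy the condition on pairs. For (3), let $x$ be a safe tuple of $R$. We show by induction on $k$ that $(x_1,\dots,x_k)$ extends to $P$. The case $k=1$ is subdirectness.

By (1), $(x_1,\dots,x_{k-1})$ extends to a tuple of $P$ with a safe $k$-th entry $a$. In (3), $(a,x_k)$ is then a fork of $R$, hence of $P$. We now show that $(x_1,\dots,x_j,x_k)\in\pi_{1,\dots,j,k}P$ for $j=1,\dots,k-1$. The case $j=1$ is given. Each further case is Theorem 2 for this projection, with its first $j-1$ coordinates grouped into one. ∎

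We can now answer the question of [16].

**Theorem 3.** *Let $\mathcal N$ be a BCN over a prepared 3-4 algebra. If $\mathcal N$ is AC and DPC along $v_1,\dots,v_n$, then it is backtrack-free on $(S(D_i))$. If it is strongly PC, then it is globally consistent on $(S(D_i))$. Each $S(D_i)$ is nonempty, and is computable from $D_i$ and the operation tables in polynomial time.*

*Proof.* Let $a_1,\dots,a_{k-1}$ be a safe partial solution, and let $F$ index the earlier neighbours of $v_k$. If $F$ is empty, any value in $S(D_k)$ will do. Otherwise consider
$$R=\{((x_i)_{i\in F},z)\mid (x_i,z)\in R_{ik}\text{ for all }i\in F\}.$$
It is subdirect by AC. For distinct $i,j\in F$, DPC gives $(a_i,a_j)\in R_{ik}\circ R_{kj}$, and AC then gives $(a_i,a_j)\in\pi_{ij}R$.

By Corollary 1(2), $(a_i)_{i\in F}\in\pi_FR$. By Corollary 1(1), it extends to $R$ with a safe $z$, which we assign to $v_k$. For a strongly PC network this applies along every ordering. The last assertion is given by Propositions 4 and 5. ∎

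**Theorem 4.** *For a binary language $\Gamma$ on a finite set $D$, the following are equivalent.*

1. *$\Gamma$ has bounded width.*
2. *There is a choice of nonempty sets $\Sigma(B)\subseteq B$, for nonempty $B\subseteq D$, such that every network returned by Algorithm 1 on a BCN over $\Gamma$, with any ordering, is backtrack-free on $(\Sigma(D_i))$.*
3. *There is such a choice for which enforcing strong PC on a BCN over $\Gamma$ either empties a domain or gives global consistency on $(\Sigma(D_i))$.*

*Proof.* Each of (2) and (3) implies that strong PC decides $\Gamma$, which gives (1).

Assume (1). Let $\varepsilon$ retract $\Gamma$ onto its core, and take a prepared 3-4 algebra of polymorphisms of the core. The propagated network is closed under $\varepsilon$ and under the operations $w(\varepsilon x_1,\dots,\varepsilon x_k)$. Its restriction to the sets $\varepsilon(D_i)\subseteq D_i$ is therefore over that algebra. Applying $\varepsilon$ to supporting values shows that the restriction retains AC and DPC, or strong PC. Apply Theorem 3 with $\Sigma(D_i)=S(\varepsilon(D_i))$. On sets that never occur as domains, $\Sigma$ is arbitrary. ∎

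If $\Gamma$ has bounded width and contains all singleton unary relations, then $w_3$ and $w_4$ can themselves be found in polynomial time [10]. In that case the rule is computable in polynomial time from $\Gamma$ alone.

## 7 Languages with the Ability to Count

Local consistency cannot handle linear equations, but Corollary 1(3) still applies. A BCN has *minimal domains* if its domains are nonempty and every value of every variable occurs in a solution. Without a restriction on the language, finding a solution is NP-hard even for minimal networks [13].

**Theorem 5.** *Suppose we are given a WNU algebra and a BCN over it with minimal domains. In time polynomial in $n$ and the size of the operation tables, one can compute*

- *nonempty sets $S_i\subseteq D_i$, each depending only on $D_i$ and the algebra, such that every value in $S_i$ occurs in a solution within $\prod S_i$; and*
- *in one pass over the constraints, a set of $O(n^2d^2)$ solutions from which it can be decided in polynomial time whether an assignment in $S_1\times\dots\times S_k$ extends to a solution within $\prod S_i$.*

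The proof follows the scheme of [8, 14], with Theorem 2 in place of a Mal'tsev or edge operation.

Fix $A_1,\dots,A_n\le D$, and consider relations $R\le\prod A_i$ with $\pi_iR\sqsubseteq A_i$ for all $i$. For them, safety in $\pi_iR$ agrees with safety in $A_i$. A *frame* of $R$ is a set $G\subseteq R$ such that $\langle G\rangle$ has the same unary projections as $R$, and $G$ contains witnesses for all safe pairs of all $\pi_{ij}R$ and for all safe forks of $R$. By Corollary 1(3), $\langle G\rangle$ and $R$ have the same safe tuples.

**Lemma 8.** *Given a frame of $R$, one can decide in polynomial time whether a safe assignment to a prefix of the coordinates, and to at most four further coordinates, extends to $R$.*

*Proof.* By Corollary 1(1), we may replace $R$ by $\langle G\rangle$. Its projection onto a bounded number of coordinates is computed by closing the projection of $G$ under the operations, keeping one witness for each projected tuple.

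It therefore suffices to fix the prefix one coordinate at a time. Suppose that the coordinates before $j$ are constant and that $c\in\pi_jR$ is safe. We construct a frame of size $O(n^2d^2)$ for $R'=\{r\in R\mid r_j=c\}\sqsubseteq R$. Witnesses for all values and pairs of $R'$ come from ternary projections of $R$. Forks at $k\le j$ are trivial.

For $k>j$, let $P\le R\times R$ be generated by the pairs of members of $G$ that agree before $k$. Compute, with witnesses,
$$U=\{(r_j,r_k,r'_k)\mid(r,r')\in P\}\le_{sd}\pi_jR\times\pi_kR\times\pi_kR.$$
Let $(a,b)$ be a safe fork of $R'$ at $k$. Since $P$ contains the diagonal of $R$, the relation $U$ contains $(c,a,a)$ and $(c,b,b)$. Since $G$ witnesses the fork in $R$, it also contains $(c',a,a)$ and $(c',a,b)$ for some $c'$. Theorem 2(2) gives $(c,a,b)\in U$. The witness of this triple witnesses the fork in $R'$. ∎

*Proof of Theorem 5.* Prepare the algebra, and start with $A_i=D_i$. Replace all $A_i$ simultaneously by $\langle S(A_i)\rangle$ until nothing changes. The solution set stays subdirect, because its safe tuples project onto each $S(A_i)$ and generate solutions. Put $S_i=S(A_i)$, so that $A_i=\langle S_i\rangle$.

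Let $R^t\le\prod A_i$ be the solution set of the first $t$ constraints. Each $R^t$ is subdirect. We construct its frame using queries about a safe prefix and at most two further safe entries. For $t=0$ these queries are trivial. For $t>0$, try all safe pairs allowed by the new constraint, and apply Lemma 8 to the frame of $R^{t-1}$. This is correct by Corollary 1(1).

The queries identify the safe pairs of $R^t$, and extend each greedily to a safe tuple. These tuples generate a subdirect relation, since $A_i=\langle S_i\rangle$. (For $n=1$, take $S_1$ itself.)

To look for a safe fork $(a,b)$ at $k$, greedily choose safe values $x_1,\dots,x_{k-1}$, keeping the prefix extendable both with $v_k=a$ and with $v_k=b$. If this succeeds, complete both tuples. We claim that it succeeds whenever the fork exists. Consider the subdirect relation
$$\tilde R=\{(r_1,\dots,r_k,r'_k)\mid r,r'\in R^t\text{ agree before }k\}.$$
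For a nonempty current prefix $x$, the corresponding projection of $\tilde R$ contains $(x,a,a)$ and $(x,b,b)$. It also contains $(y,a,a)$ and $(y,a,b)$ for some $y$. By Theorem 2(2) it contains $(x,a,b)$. For the empty prefix this is just the existence of the fork. Corollary 1(1) supplies the next safe value.

Each frame has $O(n^2d^2)$ members, and the last one has the required property by Lemma 8. ∎

For comparison, Bodirsky [5] solves arbitrary networks with an idempotent WNU polymorphism in $d^{O(d)}$ times polynomial time, without being given the operation. Theorem 5 assumes both the operation and minimal domains.

## 8 Languages with Symmetric Values

If the automorphism group of a core is transitive, no value has to be discarded. The results of Section 6 then become statements about polymorphisms. Relations in this section may have any arity.

**Theorem 6.** *Let $\Gamma$ be a core on a finite set with a transitive automorphism group.*

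1. *If $\Gamma$ has bounded width, then it has a majority polymorphism.*
2. *If $\Gamma$ has an idempotent WNU polymorphism, then it has a 3-edge polymorphism, that is, one satisfying*
$$p(y,y,x,x)=p(y,x,y,x)=p(x,x,x,y)=x.$$

*Proof.* Take a prepared WNU algebra of polymorphisms, which in case 1 is a 3-4 algebra. Let $F_k\le D^{D^k}$ consist of all $k$-ary polymorphisms of $\Gamma$, idempotent or not. Composing a projection with automorphisms shows that $F_k$ is subdirect.

A safe element of $F_1$ has only safe entries, and it is a bijection because $\Gamma$ is a core. Hence $S(D)=D$. By Corollary 1(1), every element of $F_2$ is safe. Write $x,y\in F_2$ for the two projections.

(1) The relation $\{(m(y,x,x),m(x,y,x),m(x,x,y))\mid m\in F_3\}$ is a subdirect subalgebra of $F_2^3$. It contains $(y,x,x)$, $(x,y,x)$ and $(x,x,y)$. By Theorem 2(1) it contains $(x,x,x)$.

(2) The relation $\{(p(x,x,x,y),p(y,x,y,x),p(y,y,x,x))\mid p\in F_4\}$ is a subdirect subalgebra of $F_2^3$. The four projections give $(x,y,y)$, $(x,x,y)$, $(x,y,x)$ and $(y,x,x)$. Apply Theorem 2(2) with $x_1=x_2=b=x$, $a=y$ and $(y_1,y_2)=(x,y)$. Again the relation contains $(x,x,x)$. ∎

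Consequently, the single-pass algorithm of [16] decides a binary core with a transitive automorphism group whenever PC does. By Theorem 1 and [4], every core with a transitive automorphism group is NP-complete or has few subpowers. In the latter case it is solved by the algorithm of [14].

## 9 Conclusion

On finite domains, the binary languages that path-consistency decides are exactly those for which it permits backtrack-free search after a fixed restriction of each domain. Arc-consistency and directional path-consistency suffice, and for a core given with its polymorphisms the restriction is computable in polynomial time. On safe values, subdirect relations behave as majority-closed relations do when the language has bounded width, and as relations with a 3-edge operation do when it has an idempotent WNU polymorphism. For cores with a transitive automorphism group, every value is safe and these operations exist as polymorphisms.
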